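# The Curse of Dimensionality in Least-squares Importance Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct estimators of the ratio of two densities, the *importance*, were introduced because density estimation is hard in high dimensions. Three standard ones, LSIF, uLSIF and KLIEP, combine Gaussian kernels at sample points with non-negative coefficients. We prove that this model itself requires exponentially many samples. For every well-conditioned log-concave training distribution on $\mathbb R^d$, $e^{o(d)}$ sample centers are asymptotically no better than one center at the mean, whatever the widths and coefficients. For the Gaussian benchmark on which the methods were evaluated, we determine the limiting error exactly. It drops discontinuously to zero at $(1.877\ldots)^d$ centers. The cause is the sign constraint: if the closed-form solution of uLSIF is truncated in its values instead of its coefficients, polynomially many samples give any fixed accuracy on this benchmark. We also answer the question of non-parametric convergence posed with these methods. Suitably tuned LSIF is consistent for every square-integrable importance, whereas uLSIF can fail in one dimension under every tuning.

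**Keywords:** density ratio estimation, curse of dimensionality, non-negative kernel model, phase transition, consistency

## 1. Introduction

The *importance* is the ratio of a test density to a training density. It supplies the weights used in covariate shift adaptation and the scores used in outlier detection. Dividing two kernel density estimates works poorly when the dimension is large, and this led to methods that fit the ratio directly. Among the best known are the Kullback-Leibler importance estimation procedure (KLIEP) of Sugiyama et al. (2008), and least-squares importance fitting (LSIF) with its closed-form approximation uLSIF, both due to Kanamori, Hido and Sugiyama (2009).

In their standard form, all three return a non-negative combination of Gaussian kernels centered at test points. Kanamori et al. (2009) analyzed LSIF and uLSIF for a fixed finite basis, which leaves two questions.

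> **High dimensions:** Do these estimators escape the curse of dimensionality that motivated them? The evidence offered was an experiment with two Gaussians differing in one coordinate, in dimensions up to 20.
>
> **Non-parametric convergence:** Do LSIF and uLSIF converge to the true importance as the model grows? Kanamori et al. (2009, Section 7) left this as future work.

We answer the first question negatively. Theorem 1 shows that, with $e^{o(d)}$ samples from a well-conditioned log-concave training distribution, the model does no better than a function of the distance to the training mean. All dependence of the importance on direction is lost. The theorem holds for each individual importance with a bounded fourth moment, so it does not rely on a worst-case or rough target.

Theorem 2 solves the Gaussian benchmark exactly. With $e^{\rho d}$ centers, the smallest squared error in the model converges to

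$$
e-\exp\Big(\frac{4\rho}{1+4\rho}\Big)\quad\text{if }\rho<\rho_*,\qquad 0\quad\text{if }\rho>\rho_*,\qquad \rho_*=0.6298\ldots
$$

The value at $\rho=0$ is the error of the constant estimate $1$, which ignores the data.

Theorem 3 locates the cause. Keeping the centers and the linear system of uLSIF, and changing only its final rounding step, reduces the sample size from exponential to polynomial in $d$. Theorem 4 answers the second question, positively for LSIF and negatively for uLSIF.

Section 2 sets up the problem. Section 3 treats the non-negative model, and Section 4 treats the rounding step. Section 5 discusses earlier work, and Section 6 concludes. Complete proofs are in Appendices A–D.

## 2. Importance Estimation with Non-negative Kernel Models

This section fixes notation and recalls the estimators.

### 2.1 Formulation and Notation

Let $P$ and $Q$ be the training and test distributions on $\mathbb R^d$, with densities $p_{\rm tr}$ and $p_{\rm te}=w\,p_{\rm tr}$. We observe independent i.i.d. samples of size $n$ from each, with empirical measures $\widehat P$ and $\widehat Q$, and wish to estimate $w$.

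We write $Ph=\int h\,dP$, and similarly for other measures. The norm and inner product of $L^2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The norm of $L^q(P)$ is $\|\cdot\|_q$, and $|\cdot|$ is the Euclidean norm. The error of an estimate $\widehat w$ is $\|\widehat w-w\|^2$, which is twice the loss that LSIF is designed to minimize.

### 2.2 The Estimators

Let $K_\sigma(x,c)=\exp(-|x-c|^2/(2\sigma^2))$. The centers $c_1,\dots,c_b$ are a random subset of the test sample, which we take to be its first $b$ points. Put

$$
\varphi_\ell=K_\sigma(\cdot,c_\ell),\qquad f_\beta=\sum_{\ell=1}^b\beta_\ell\varphi_\ell,\qquad \widehat H_{\ell,\ell'}=\widehat P(\varphi_\ell\varphi_{\ell'}),\qquad \widehat h_\ell=\widehat Q\varphi_\ell .
$$

LSIF returns $f_{\widehat\alpha}$, where $\widehat\alpha$ minimizes $\frac12\alpha^\top\widehat H\alpha-\widehat h^\top\alpha+\lambda\sum_\ell\alpha_\ell$ over $\alpha\ge0$. KLIEP fits non-negative coefficients with a logarithmic loss. uLSIF solves a linear system and rounds the negative coefficients up to zero:

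$$
\widetilde\beta=(\widehat H+\lambda I)^{-1}\widehat h,\qquad \widehat w_{\rm uLSIF}=f_{\max(0,\widetilde\beta)}. \tag{1}
$$

For comparison, we also study the estimator that truncates function values:

$$
\widehat w_{\rm val}=\max(0,f_{\widetilde\beta}). \tag{2}
$$

### 2.3 The Non-negative Model

For a finite set $\mathcal C\subset\mathbb R^d$, let $\mathcal M(\mathcal C)$ be the closure in $L^2(P)$ of all finite sums

$$
\sum_j\alpha_jK_{\sigma_j}(\cdot,c_j),\qquad \alpha_j\ge0,\quad\sigma_j>0,\quad c_j\in\mathcal C .
$$

Its approximation error is

$$
\mathcal E(\mathcal C)=\min_{f\in\mathcal M(\mathcal C)}\|f-w\|^2 .
$$

A center may be used many times with different widths. The model therefore contains the non-negative constants, and it covers Gaussian scale mixtures such as the Laplace, Matérn and inverse multiquadric kernels. A lower bound on $\mathcal E$ applies to LSIF, uLSIF and KLIEP under every tuning rule, even one that knows $w$. It also applies after rescaling or averaging such estimates.

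## 3. Analysis in High Dimensions

We first give a general lower bound and then an exact solution for Gaussian distributions.

### 3.1 Collapse to a Single Center

Consider the following assumptions.

**(a)** $p_{\rm tr}=e^{-V}$ on $\mathbb R^d$, where $V\in C^2$ and $I\preceq\nabla^2V\preceq\kappa I$.

**(b)** $\|w\|_4\le B$.

Since the widths are arbitrary, the lower bound $I$ in (a) only fixes the unit of length. The coordinates need not be independent.

**Theorem 1** *Assume (a) and (b), and let $m$ be the mean of $P$. Let $c_1,\dots,c_b$ be random points, each with law $P$ or $Q$. There are $C,\gamma>0$, depending only on $\kappa$ and $B$, such that with probability at least $1-1/d$,*

$$
\mathcal E(\{c_1,\dots,c_b\})\ \ge\ \mathcal E(\{m\})-C\Big(\frac{\log(2bd)}{d}\Big)^{\gamma}.
$$

Appendix A contains the proof. Every member of $\mathcal M(\{m\})$ is a function of $|x-m|$. Taking all $2n$ sample points as centers, we conclude that if $\log n=o(d)$, then LSIF, uLSIF and KLIEP satisfy

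$$
\|\widehat w-w\|^2\ \ge\ \big\|w-\mathbb E_P\big[w\,\big|\,|x-m|\big]\big\|^2-o(1)
$$

with probability tending to one.

The proof distinguishes three ranges of widths.

- Kernels with $\sigma^2$ of order $\sqrt d$ or larger have almost the same correlation with a given function as kernels centered at $m$.
- Kernels of intermediate width put their $P$-weighted mass at radii smaller than those of typical data.
- Narrow kernels put their mass on balls whose union has exponentially small probability.

Non-negative coefficients can neither amplify the small differences in the first range nor cancel the misplaced mass in the other two.

### 3.2 Exact Error for the Gaussian Benchmark

Fix $\mu>0$, let $e_1$ be the first coordinate vector, and set

$$
P=\mathcal N(0,I_d),\qquad Q=\mathcal N(\mu e_1,I_d),\qquad w(x)=e^{\mu x_1-\mu^2/2}. \tag{3}
$$

The case $\mu=1$ is the experiment in Section 6.1 of Kanamori et al. (2009). Define

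$$
\rho_*=\min_{R>1}\Big\{\frac{R-1-\log R}{2}+\frac1{R+1}-\frac12\log\Big(1-\frac1{R^2}\Big)\Big\}. \tag{4}
$$

Numerically, the minimizer is $R\approx2.058$, with $\rho_*\approx0.6298$ and $e^{\rho_*}\approx1.877$.

**Theorem 2** *In the setting (3), let $c_1,\dots,c_b$ be i.i.d. from $Q$. Suppose that $d\to\infty$ and $(\log b)/d\to\rho\in[0,\infty)$. Then, in probability,*

$$
\mathcal E(\{c_1,\dots,c_b\})\longrightarrow
\begin{cases}
e^{\mu^2}-\exp\Big(\dfrac{4\rho\mu^2}{1+4\rho}\Big),&\rho<\rho_*,\\[2mm]
0,&\rho>\rho_* .
\end{cases}
$$

*The limit is unchanged if all kernels must share one optimally chosen width.*

The proof appears in Appendix B. Given the centers and the width, LSIF converges to the best non-negative approximation as $n\to\infty$ and $\lambda\to0$ (Appendix D.1). The theorem thus gives the exact error of optimally tuned LSIF with $b$ centers and unlimited data.

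| $\rho$ | $0$ | $0.1$ | $0.25$ | $0.5$ | just below $\rho_*$ | above $\rho_*$ |
|---|---|---|---|---|---|---|
| Limiting error | 1.718 | 1.388 | 1.070 | 0.771 | 0.672 | 0 |

Table 1: The limit in Theorem 2 for $\mu=1$. The constant estimate has error $e-1\approx1.718$.

The two phases use different approximations. Below the threshold, it is optimal to use wide kernels at the test points with the largest first coordinates. Above it, one can use kernels with $\sigma^2\approx1.058$ at the exponentially rare test points with $|c|^2\approx2.058\,d$.

The error of the best fit stays bounded as $d$ grows, because wide kernels reproduce the constant estimate. An error curve that levels off with the dimension is therefore compatible with learning nothing.

## 4. The Rounding Step of uLSIF

The estimators (1) and (2) differ only in where the maximum is taken. This difference changes both the sample complexity and consistency.

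### 4.1 Polynomial Sample Size without Coefficient Rounding

Let $\mathcal P_k$ be the space of polynomials on $\mathbb R^d$ of degree at most $k$.

**Theorem 3** *Assume (a) and (b), and fix $k\ge1$. There is $C=C(k,\kappa,B)$ with the following property. For $0<\varepsilon\le1/2$, one can choose $b,\sigma,\lambda$ depending only on $d,\varepsilon,k,\kappa,B$ so that, for every $n\ge(d/\varepsilon)^C$,*

$$
\|\widehat w_{\rm val}-w\|\le\min_{\pi\in\mathcal P_k}\|\pi-w\|+\varepsilon
$$

*with probability at least $1-\varepsilon$.*

See Appendix C for the proof, in which we do not optimize $C$. For the benchmark (3), the Hermite expansion gives

$$
\min_{\pi\in\mathcal P_k}\|\pi-w\|^2=\sum_{j>k}\frac{\mu^{2j}}{j!}.
$$

Hence (2) reaches any fixed accuracy with $d^{O(1)}$ samples. By Theorem 2, (1) needs $e^{\Omega(d)}$ samples just to improve on the constant estimate by a fixed margin.

The analytic leave-one-out formula of Kanamori et al. (2009, Appendix I) computes the coefficients before rounding, so it remains available for (2).

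### 4.2 Non-parametric Convergence

We now fix the dimension and let the tuning parameters be chosen as favorably as possible.

**Theorem 4**

*(i) For all densities on $\mathbb R^d$ with $w\in L^2(P)$, both LSIF and $\widehat w_{\rm val}$ satisfy*

$$
\inf_{b\le n,\ \sigma>0,\ \lambda>0}\|\widehat w-w\|\longrightarrow0\qquad\text{almost surely.}
$$

*(ii) There is a pair of densities on $[-1,1]$, with $p_{\rm tr}\ge1/4$ and $1/2\le w\le3/2$, having the following property. For every $\delta>0$ there is $\varepsilon_0>0$ such that, for every $n$, with probability at least $1-\delta$,*

$$
\inf_{b\le n,\ \sigma>0,\ \lambda>0}\|\widehat w_{\rm uLSIF}-w\|^2\ \ge\ \varepsilon_0 .
$$

Both parts are proved in Appendix D. In part (ii), fitting the region of moderate density forces $\lambda$ to be small. A region of high density is then almost unregularized, and large coefficients of opposite signs appear there. Rounding destroys their cancellation. Since the infimum covers every tuning, cross-validation cannot repair the failure.

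## 5. Relation to Existing Work

### 5.1 Convergence of Direct Estimators

Non-parametric guarantees for likelihood-based ratio estimators were obtained by Sugiyama et al. (2008) and Nguyen et al. (2010), under assumptions tying the importance to the model. Kanamori et al. (2012) analyzed a least-squares variant with a reproducing kernel norm penalty. That variant already truncates function values, so the idea behind (2) is not new. Holzmann and Meister (2026) obtain pointwise minimax rates with local polynomials.

These works do not bound the estimator (1) or the dimension dependence of $\mathcal M(\mathcal C)$. The practical difficulty of ratio estimation in high dimensions was recognized by Sugiyama et al. (2010), who proposed dimension reduction. We know of no earlier exponential lower bound for the non-negative model on a simple target, and no earlier inconsistency theorem for (1).

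### 5.2 Models for Non-negative Functions

Marteau-Ferey et al. (2020) observed that a non-negative combination of kernels of fixed width cannot approximate a narrower function. They proposed positive semidefinite models, developed further by Rudi and Ciliberto (2021). That obstruction disappears when the width may shrink. Theorems 1 and 2 allow all widths at once and apply to a log-linear function of one coordinate.

### 5.3 Kernels in High Dimensions

Signed expansions in rotation-invariant kernels behave like polynomial models at polynomial sample sizes (El Karoui, 2010; Ghorbani et al., 2021; Donhauser et al., 2021). Theorem 3 is a version of this known phenomenon for (2), and its proof uses the flat-kernel limit (Driscoll and Fornberg, 2002). Theorem 1 shows a much stronger barrier for non-negative coefficients. On the benchmark, even the linear part of the target is out of reach at every subexponential sample size.

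Biroli and Mézard (2024) found phase transitions for kernel density estimation with exponentially many samples. Their weights are equal, whereas we optimize over all weights and widths. Concentration has also been used to limit non-negative decompositions in communication complexity and convex geometry (Klartag and Regev, 2011; Fawzi, 2018), and Appendix A is in that spirit.

## 6. Conclusions

Fitting the ratio directly does not protect LSIF, uLSIF or KLIEP from the curse of dimensionality when they use their standard kernel model. For well-conditioned log-concave data, that model is no better than a single center until the sample size is exponential. On the Gaussian benchmark, its error has an explicit limit with a sharp threshold. The rounding step of uLSIF can also destroy consistency. Truncating function values removes both failures at no extra computational cost.

The lower bounds do not cover optimized centers, learned anisotropic kernels, log-linear models, or data of low intrinsic dimension. Theorem 4(i) concerns the best tuning and gives no rate. The densities in Theorem 4(ii) are unbounded, and the worst-case rate of uLSIF for bounded densities remains open.

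## Appendix A. Collapse of the Non-negative Model

This appendix proves Theorem 1. Translate so that $m=0$. The positive constants $C,\gamma$ depend only on $\kappa,B$ and may change from line to line.

We use standard inequalities for a probability measure $\pi=e^{-W}dx$ with $\nabla^2W\succeq I$ (Bakry et al., 2014; Otto and Villani, 2000). First,

$$
\operatorname{Var}_\pi h\le\pi|\nabla h|^2,\qquad \pi(h-\pi h\ge t)\le e^{-t^2/2}\ \text{ for 1-Lipschitz }h\text{ and }t\ge0. \tag{5}
$$

Second, with $W_2$ the Wasserstein distance,

$$
W_2^2(\nu,\pi)\le2\,\mathrm{KL}(\nu\|\pi)\le\int\Big|\nabla\log\frac{d\nu}{d\pi}\Big|^2d\nu . \tag{6}
$$

For $h\ge0$ and any measurable set $A$, Hölder's inequality gives

$$
\langle w,h\rangle\le\|w\|_4\Big(P(A)^{1/4}\|h\|+\big(P(h1_{A^c})\big)^{1/2}\|h\|^{1/2}\Big). \tag{7}
$$

We will also use $Q(A)\le B\,P(A)^{1/2}$.

Write $\theta=\sigma^{-2}$ and normalize the kernels:

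$$
Z_c(\theta)=Pe^{-\theta|x-c|^2/2},\qquad k_{c,\theta}=\frac{e^{-\theta|x-c|^2/2}}{Z_c(\theta)},\qquad dP_{c,\theta}=k_{c,\theta}\,dP .
$$

Each $P_{c,\theta}$ satisfies (5) and (6). With covariances taken under $P_{c,\theta}$,

$$
\nabla_cP_{c,\theta}h=\theta\operatorname{Cov}(h,x),\qquad \partial_\theta P_{c,\theta}h=-\tfrac12\operatorname{Cov}(h,|x-c|^2). \tag{8}
$$

In particular, $|x-c|$ is stochastically decreasing in $\theta$. Together with (5), this yields

$$
\operatorname{Var}_{P_{c,\theta}}|x-c|^2\le4P_{c,\theta}|x-c|^2\le4(d+|c|^2). \tag{9}
$$

### A.1 Two Lemmas

**Lemma 5** *There is $\gamma_1>0$ such that, for $|c|\le2\sqrt d$ and $0\le\theta\le1$,*

$$
P_{c,\theta}|x-c|\le P|x-c|+1-\gamma_1\theta\sqrt d .
$$

*Moreover, $\|k_{0,\theta}\|_4\le e^{2\theta^2d}$ for all $\theta\ge0$.*

**Proof** Write $P_{c,\theta}=e^{-W}dx$, so that $I\preceq\nabla^2W\preceq(\kappa+1)I$. Let $\mathbb E$ denote expectation under this measure. Put $y=x-\mathbb Ex$ and $s=y\cdot\nabla W-d$. Integration by parts gives $\mathbb E[sh]=\mathbb E[y\cdot\nabla h]$. Hence

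$$
\mathbb Es=0,\qquad \mathbb Es^2=d+\mathbb E[y^\top\nabla^2W\,y]\le(\kappa+2)d,\qquad \mathbb E\big[s|x-c|^2\big]=2\,\mathbb E|y|^2 .
$$

Since $\mathbb E[y\cdot\nabla W]=d$ and $\mathbb E|\nabla W|^2=\mathbb E\Delta W\le(\kappa+1)d$, we have $\mathbb E|y|^2\ge d/(\kappa+1)$. The Cauchy-Schwarz inequality now gives $\operatorname{Var}|x-c|^2\ge\gamma d$. By (8),

$$
P_{c,\theta}|x-c|^2\le P|x-c|^2-\gamma\theta d .
$$

Take square roots, and use $P|x-c|^2\le5d$ and $\operatorname{Var}_P|x-c|\le1$. This proves the first claim.

By (9), $0\le(\log Z_0)''\le d$. Thus $\log Z_0(4\theta)-4\log Z_0(\theta)\le8\theta^2d$, which is the second claim. ∎

The next lemma shows that averaging over a random center cancels the effect of the center to first order in $\theta$.

**Lemma 6** *Let $M_\theta=\int P_{c,\theta}\,P(dc)$. If $h$ is 1-Lipschitz, or if $|h|\le1$, then*

$$
|M_\theta h-P_{0,\theta}h|\le5\theta^2\sqrt d .
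$$

**Proof** We have $dP_{c,\theta}/dP_{0,\theta}=\exp(\theta c\cdot x-\Psi(c))$. Here $\Psi$ is convex and $\nabla\Psi(c)=\theta m_c$, where $m_c$ is the mean of $P_{c,\theta}$. Consequently,

$$
\nabla\log\frac{dM_\theta}{dP_{0,\theta}}(x)=\theta\int c\,\pi_x(dc),\qquad \pi_x(dc)\propto e^{\theta c\cdot x-\Psi(c)}P(dc).
$$

The probability measure $\pi_x$ satisfies (6), and $P$ has mean zero. Applying (6) with $\nu=P$ and $\pi=\pi_x$ gives

$$
\Big|\int c\,\pi_x(dc)\Big|^2\le W_2^2(P,\pi_x)\le\theta^2\int|x-m_c|^2P(dc).
$$

By (9), $\int|m_c|^2P(dc)\le M_\theta|x|^2\le6d$. A second application of (6) therefore gives

$$
W_2^2(M_\theta,P_{0,\theta})\le2\,\mathrm{KL}(M_\theta\|P_{0,\theta})\le24\theta^4d .
$$

The Lipschitz case follows from the Wasserstein bound, and the bounded case from Pinsker's inequality. ∎

### A.2 An Event on the Centers

Put $\eta=\log(2bd)/d$. Since $\mathcal E(\{0\})\le B^2$, we may assume that $\eta$ is below any prescribed small constant. Then $d$ is large. Set

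$$
T=\eta^{-1/4},\qquad U^2=\tfrac1{32}\log(1/\eta).
$$

Thus $U$ is large, while $U^2\le\log d$.

Let $w_0$ be the projection of $w$ onto the closed convex cone $\mathcal M(\{0\})$, and let $g=w-w_0$. Then

$$
g\le w,\qquad\langle g,w\rangle=\|g\|^2=\mathcal E(\{0\}),\qquad\langle g,f\rangle\le0\ \text{ for }f\in\mathcal M(\{0\}).
$$

Let $g_T$ be $g$ clipped to $[-T,T]$.

We claim that, with probability at least $1-1/d$, all centers satisfy $|c_\ell|\le2\sqrt d$ and

$$
|P_{c_\ell,\theta}h-P_{0,\theta}h|\le C\big(\theta\sqrt{\eta d}+\theta^2\sqrt d+1/d\big) \tag{10}
$$

for all $\theta\in[0,1]$ and for both functions $h=|x|$ and $h=g_T/T$.

Both functions have variance at most one under every $P_{c,\theta}$. By (5) and (8), the map $c\mapsto P_{c,\theta}h$ is $\theta$-Lipschitz. Its mean under $P$ is $M_\theta h$. A deviation from this mean exceeding $\theta t$ has probability at most $2Be^{-t^2/4}$ under either $P$ or $Q$.

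Take $t=C\sqrt{\eta d}$ and a union bound over the centers and a grid of mesh $d^{-2}$ in $\theta$. Concentration of $|c|$ gives $|c_\ell|\le\sqrt d+t\le2\sqrt d$ in the same way. By (8) and (9), the derivatives in $\theta$ are then at most $C\sqrt d$, which extends the bound between grid points. Lemma 6 completes the proof of (10).

### A.3 Proof of the Theorem

Work on this event. Let $f=\sum_j\alpha_jk_{c_j,\theta_j}$, with $\alpha_j\ge0$ and each $c_j$ one of the centers. We may assume $\|f\|\le2B$, since otherwise $f$ is worse than zero. Then $\sum_j\alpha_j=Pf\le2B$. Since

$$
\|w-f\|^2\ge2\langle g,w-f\rangle-\|g\|^2=\mathcal E(\{0\})-2\langle g,f\rangle,
$$

it suffices to prove $\langle g,f\rangle\le C\eta^\gamma$. Split $f=f_1+f_2$, where $f_1$ contains the terms with $\theta_j\le U/\sqrt d$.

*Wide kernels.* Obtain $f_0\in\mathcal M(\{0\})$ from $f_1$ by replacing each $k_{c_j,\theta_j}$ with $k_{0,\theta_j}$. We have $g\le g_T+(w-T)_+$ and $\|(w-T)_+\|\le B^2/T$. By (10),

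$$
\langle g,f_1\rangle\le\langle g_T,f_0\rangle+CTU^2\sqrt\eta+C/T .
$$

Since $\langle g,f_0\rangle\le0$, Lemma 5 gives

$$
\langle g_T,f_0\rangle\le\|g-g_T\|_{4/3}\|f_0\|_4\le CT^{-1/2}e^{2U^2}=C\eta^{1/16}.
$$

Thus $\langle g,f_1\rangle\le C\eta^{1/16}$.

*Remaining kernels.* Fix a small constant $\theta_0\in(0,1]$ and define

$$
A=\big\{|x|\le P|x|-\gamma_1U/4\big\}\ \cup\ \bigcup_{\ell=1}^b\big\{|x-c_\ell|\le P|x-c_\ell|-\gamma_1\theta_0\sqrt d/2\big\}.
$$

For small $\eta$, (5) gives $P(A)\le e^{-\gamma U^2}+be^{-\gamma d}\le Ce^{-\gamma U^2}$.

If $U/\sqrt d<\theta\le\theta_0$, then Lemma 5 at $c=0$ and (10) give

$$
P_{c_\ell,\theta}|x|\le P|x|+2-\theta\sqrt d\,\big(\gamma_1-C\sqrt\eta-C\theta_0\big)\le P|x|-\gamma_1U/2 .
$$

Hence $P_{c_\ell,\theta}(A^c)\le e^{-\gamma U^2}$ by (5).

If $\theta=\theta_0$, then Lemma 5 at $c=c_\ell$ and (5) show that the $\ell$-th ball in $A$ has $P_{c_\ell,\theta}$-probability at least $1-e^{-\gamma d}$. Stochastic monotonicity extends this to all $\theta\ge\theta_0$.

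Therefore $P(f_21_{A^c})\le Ce^{-\gamma U^2}$. Since $0\le f_2\le f$, inequality (7) gives

$$
\langle g,f_2\rangle\le\langle w,f_2\rangle\le Ce^{-\gamma U^2}=C\eta^{\gamma/32}.
$$

This completes the proof. ∎

## Appendix B. The Gaussian Benchmark

This appendix proves Theorem 2. We index widths by $a=1/(1+\sigma^2)\in(0,1)$. The normalized kernel, now written $k_{c,a}$, is the density of $\mathcal N(ac,(1-a)I)$ with respect to $P$. Let $c^{(1)}$ be the first coordinate of $c$ and $c^\perp$ the remaining coordinates. Gaussian integration gives

$$
\langle w,k_{c,a}\rangle=\exp\big(\mu ac^{(1)}-a\mu^2/2\big), \tag{11}
$$

$$
\langle k_{c,a},k_{c',a'}\rangle=(1-aa')^{-d/2}\exp\Big(\frac{aa'\,(2c\cdot c'-a|c|^2-a'|c'|^2)}{2(1-aa')}\Big). \tag{12}
$$

In particular, $\|k_{c,a}\|^2=\exp\big(d\,J(a,|c|^2/d)\big)$, where

$$
J(a,R)=\frac{a^2R}{1+a}-\frac12\log(1-a^2).
$$

With $\mathcal I(R)=(R-1-\log R)/2$, definition (4) reads $\rho_*=\min_{R>1}\{\mathcal I(R)+J(1/R,R)\}$.

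Let $\mathcal W=\{(t,u):u\ge0,\ |t|\le2\sqrt\rho\,u\}$ and $z_*=(\mu,0)$. The Euclidean projection of $z_*$ onto this planar cone is

$$
z_0=(t_0,u_0)=\frac{\mu\,(4\rho,\ 2\sqrt\rho)}{1+4\rho}.
$$

It satisfies

$$
z_*\cdot z_0=|z_0|^2=\frac{4\rho\mu^2}{1+4\rho},\qquad z\cdot z_*\le z\cdot z_0\ \text{ for }z\in\mathcal W. \tag{13}
$$

### B.1 Lower Bound for $\rho<\rho_*$

With probability tending to one,

$$
\max_\ell|c_\ell|^2\le Cd,\qquad\max_\ell|c_\ell^{(1)}|\le\big(\sqrt{2\rho}+o(1)\big)\sqrt d. \tag{14}
$$

For $\delta\in(0,1)$, define

$$
a_\delta(R)=\frac{1-\delta}{\max(R,1)},\qquad a_c=a_\delta(|c|^2/d),\qquad N_c=\|k_{c,a_c}\|^2\ge1 .
$$

Cramér's theorem and Varadhan's lemma (Dembo and Zeitouni, 1998) give

$$
\frac1d\log\int N_c^{-1}P(dc)\longrightarrow-\inf_{R>0}\big\{\mathcal I(R)+J(a_\delta(R),R)\big\}.
$$

As $\delta\downarrow0$, $J(a_\delta(R),R)$ increases to $J(1/R,R)$ for $R>1$ and to infinity for $R\le1$. Since $\mathcal I$ has compact sublevel sets, the infimum tends to $\rho_*$. Fix $\delta$ so that it exceeds $\rho$.

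All moments of $w$ are finite and independent of $d$. Hölder's inequality therefore gives $\int N_c^{-1}dQ\le C_q(\int N_c^{-1}dP)^{1/q}$ for every $q>1$. Taking $q$ close to one, we obtain

$$
\sum_{\ell=1}^bN_{c_\ell}^{-1}\longrightarrow0\quad\text{in probability}. \tag{15}
$$

Let $f=\sum_j\alpha_jk_{c_j,a_j}$ with $\alpha_j\ge0$. As before, we may assume $\sum_j\alpha_j\le\|f\|\le2\|w\|$. Fix $U$ and split $f$ into three parts:

- $f_1$ contains the terms with $a_j\le U\sqrt{2/d}$;
- $f_2$ contains the other terms with $a_j<a_{c_j}$;
- $f_3$ contains the rest.

All estimates below are uniform in $f$.

*The part $f_3$.* Two normalized kernels at the same center have inner product $Z_c(\theta+\theta')/(Z_c(\theta)Z_c(\theta'))$. This increases in both arguments because $\log Z_c$ is convex. So any two kernels of $f_3$ at $c$ have inner product at least $N_c$. Let $A_\ell$ be the total coefficient of $f_3$ at $c_\ell$. Non-negativity gives $\|f\|^2\ge\sum_\ell A_\ell^2N_{c_\ell}$, and hence

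$$
Pf_3=\sum_\ell A_\ell\le\|f\|\Big(\sum_\ell N_{c_\ell}^{-1}\Big)^{1/2}.
$$

By (15), and (7) with $A=\emptyset$, we get $\langle w,f_3\rangle\to0$.

*The part $f_2$.* For each of its kernels, $a|c|^2\le(1-\delta)d$. Under $\mathcal N(ac,(1-a)I)$,

$$
\mathbb E|x|^2=d-a(d-a|c|^2)\le d-\delta U\sqrt{2d},
$$

so $\mathbb E|x|\le\sqrt d-\delta U/\sqrt2$. On the other hand, $P|x|\ge\sqrt d-1$. Apply (5) and (7) with $A=\{|x|\le\sqrt d-\delta U/2\}$. For large $U$ this gives $\langle w,f_2\rangle\le Ce^{-\gamma\delta^2U^2}$.

*The part $f_1$.* Put $z_j=(a_jc_j^{(1)},\ a_j\sqrt{d/2})$. By (14), these points are bounded and lie within $o(1)$ of $\mathcal W$. Equations (11) and (12) become

$$
\langle w,k_{c_j,a_j}\rangle=e^{z_j\cdot z_*}+o(1),\qquad
\langle k_{c_i,a_i},k_{c_j,a_j}\rangle=(1+o(1))\,e^{z_i\cdot z_j}\,e^{a_ia_jc_i^\perp\cdot c_j^\perp}.
$$

By the Schur product theorem, the matrices $(e^{z_i\cdot z_j})$ and $(e^{a_ia_jc_i^\perp\cdot c_j^\perp}-1)$ are positive semidefinite, and so is their entrywise product. All terms in $\|f_1\|^2$ are non-negative, so the factor $1+o(1)$ can be taken outside the sum. Thus

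$$
\|f\|^2\ge\|f_1\|^2\ge\sum_{i,j}\alpha_i\alpha_je^{z_i\cdot z_j}-o(1)\ge2\sum_j\alpha_je^{z_j\cdot z_0}-e^{|z_0|^2}-o(1).
$$

The sums run over the terms of $f_1$, and the last step uses positive semidefiniteness of the kernel $e^{z\cdot z'}$. By (13), the right side is at least $2\langle w,f_1\rangle-e^{|z_0|^2}-o(1)$.

Since $\|w\|^2=e^{\mu^2}$, the three estimates combine to give

$$
\|w-f\|^2\ge e^{\mu^2}-e^{|z_0|^2}-Ce^{-\gamma\delta^2U^2}-o(1).
$$

Let $d\to\infty$ and then $U\to\infty$.

### B.2 Upper Bound for $\rho<\rho_*$

If $\rho=0$, one very wide kernel approximates the constant $1$, whose error is $e^{\mu^2}-1$.

Let $\rho>0$ and fix an integer $M$. Select the $M$ centers with the largest first coordinates. These coordinates equal $(\sqrt{2\rho}+o(1))\sqrt d$ in probability, and the corresponding vectors $c^\perp$ are independent standard Gaussians. Let $f$ be the average of the $M$ kernels $k_{c,a}$ with $a=u_0\sqrt{2/d}$. By (11)–(13),

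$$
\langle w,f\rangle\to e^{|z_0|^2},\qquad\|f\|^2\to e^{|z_0|^2}\Big(1+\frac{e^{2u_0^2}-1}{M}\Big).
$$

Letting $M\to\infty$ gives the matching upper bound.

### B.3 Upper Bound for $\rho>\rho_*$

Let $R$ attain the minimum in (4). Put $a=1/R$ and $\pi=\mathcal N(R\mu e_1,RI)$. Mixing $\mathcal N(ac,(1-a)I)$ over $c\sim\pi$ gives $Q$, so $w=\int k_{c,a}\,\pi(dc)$.

Fix $0<\delta<\rho-\rho_*$ and let $S=\{|c|^2\le(R+\delta)d\}$. Define

$$
f=\frac1b\sum_{\ell=1}^b1_S(c_\ell)\frac{d\pi}{dQ}(c_\ell)\,k_{c_\ell,a},\qquad \bar f=\mathbb Ef=\int_Sk_{c,a}\,\pi(dc).
$$

We have $0\le\bar f\le w$ and $P(w-\bar f)=\pi(S^c)\to0$. Hence $\|w-\bar f\|^2\le(\pi(S^c)\,Pw^3)^{1/2}\to0$. Also,

$$
\log\frac{d\pi}{dQ}(c)=-\frac d2\log R+\frac{R-1}{2R}|c|^2-\frac{(R-1)\mu^2}{2}.
$$

On $S$ it follows that $\frac{d\pi}{dQ}(c)\,\|k_{c,a}\|^2\le e^{d(\rho_*+\delta)}$. Therefore $\mathbb E\|f-\bar f\|^2\le e^{d(\rho_*+\delta)}/b\to0$.

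Each upper bound uses a single width, which proves the last assertion of the theorem. ∎

## Appendix C. Polynomial Sample Size

This appendix proves Theorem 3. Translate so that $P$ has mean zero, and put $N=d/\varepsilon\ge2$. Constants depend only on $k,\kappa,B$. For $\pi\in\mathcal P_k$, let $|\pi|_{\rm co}$ be the Euclidean norm of its monomial coefficients. We first show that

$$
\min(P\pi^2,\ Q\pi^2)\ge N^{-C}|\pi|_{\rm co}^2. \tag{16}
$$

By (a), the conditional density of one coordinate given the others is at most $\sqrt{\kappa/(2\pi)}$. For a univariate polynomial $h$ of degree at most $k$, the inequality $|h'|>|h|/t$ can hold only within distance $kt$ of a complex root. Hence $P(|\partial_ih|>|h|/t)\le Ct$ for every $h\in\mathcal P_k$.

Apply this to all partial derivatives of $\pi$, with $t=N^{-C}$. Outside a set of $P$-probability at most $1/(4B^2)$, we have $|x|\le N^C$, and every derivative of $\pi$ at $x$ is at most $t^{-k}|\pi(x)|$ in absolute value. Taylor expansion about such a point gives $|\pi|_{\rm co}\le N^C|\pi(x)|$. The exceptional set has $Q$-probability at most $1/2$, so (16) follows.

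*Choice of $b$.* By (16), the Gram matrix of the monomials under $Q$ has smallest eigenvalue at least $N^{-C}$. Products of two monomials have bounded variance under $Q$, by (5) and (b). Take $b=\lceil N^{C_1}\rceil$ with $C_1$ large. By Chebyshev's inequality, with probability at least $1-\varepsilon/2$, the empirical Gram matrix at the centers also has smallest eigenvalue at least $N^{-C}$, and $\max_\ell|c_\ell|\le N^C$.

Inverting this matrix gives, for each multi-index $\nu$ with $|\nu|\le k$, weights $v_{\nu,\ell}$ such that

$$
\sum_\ell v_{\nu,\ell}\,c_\ell^{\nu'}=\nu!\,1\{\nu'=\nu\}\quad(|\nu'|\le k),\qquad\sum_\ell|v_{\nu,\ell}|\le N^C .
$$

*Choice of $\sigma$.* Let $\theta=\sigma^{-2}\le1$ satisfy $\theta\max_\ell|c_\ell|^2\le1$. Taylor's formula for the exponential and the tail bound in (5) give

$$
\Big\|\theta^{-|\nu|}\sum_\ell v_{\nu,\ell}\,e^{\theta c_\ell\cdot x-\theta|x|^2/2}-x^\nu\Big\|\le\theta N^C .
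$$

Each exponential here equals $e^{\theta|c_\ell|^2/2}\varphi_\ell(x)$. Let $\pi_*$ be the projection of $w$ onto $\mathcal P_k$. Then $|\pi_*|_{\rm co}\le N^C$ by (16). With $\theta=N^{-C_2}$ and $C_2$ large, we obtain a vector $\beta_*$ such that

$$
\|f_{\beta_*}-\pi_*\|\le\varepsilon/4,\qquad|\beta_*|\le N^{C_3}.
$$

*Choice of $\lambda$ and $n$.* Put $\lambda=(\varepsilon/4)^2N^{-2C_3}$. Let $H,h$ be the population versions of $\widehat H,\widehat h$. The vector $\beta^\circ=(H+\lambda I)^{-1}h$ minimizes $\|f_\beta-w\|^2+\lambda|\beta|^2$. Hence

$$
\|f_{\beta^\circ}-w\|\le\|\pi_*-w\|+\varepsilon/2 .
$$

Since $0\le\varphi_\ell\le1$, we have $|\beta^\circ|\le\sqrt b/\lambda$ and

$$
\|f_{\widetilde\beta}-f_{\beta^\circ}\|\le\frac{\sqrt b}{\lambda}\Big(|\widehat h-h|+\frac{\sqrt b}{\lambda}\|\widehat H-H\|_{\rm op}\Big).
$$

Conditionally on the centers, each entry of $\widehat h-h$ and $\widehat H-H$ has root mean square at most $n^{-1/2}+b/n$. For $n\ge N^C$ with $C$ large, the right side is therefore at most $\varepsilon/2$ with probability at least $1-\varepsilon/2$. Finally, truncating values at zero cannot increase the distance to $w\ge0$. ∎

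## Appendix D. Consistency and Inconsistency

This appendix proves Theorem 4.

### D.1 Proof of Part (i)

Fix $\varepsilon>0$. Choose a bounded set $S\subset\{p_{\rm te}>0\}$ on which $w$ is bounded and such that $\|w-w1_S\|<\varepsilon$. The convolutions of $w1_S$ with Gaussian densities are uniformly bounded, and they converge to $w1_S$ almost everywhere as $\sigma\to0$. Since $P$ has a density, one of them is within $\varepsilon$ of $w1_S$ in $L^2(P)$. Fix its width $\sigma$.

The finite mixing measure $w1_S\,dx$ is carried by the support of $Q$, in which the test points are almost surely dense. Move its mass to the nearest center. For some $b$, this gives $\alpha\ge0$ with $\|f_\alpha-w\|<3\varepsilon$.

For every fixed $b$, we have $\widehat H\to H$ and $\widehat h\to h$ almost surely. The matrix $H$ is positive definite, because Gaussians with distinct centers are linearly independent analytic functions. So both quadratic programs have solutions that depend continuously on $(H,h,\lambda)$ near $\lambda=0$.

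As $n\to\infty$ and $\lambda\to0$, LSIF therefore converges to the projection of $w$ onto $\{f_\alpha:\alpha\ge0\}$, and $f_{\widetilde\beta}$ converges to the projection onto the linear span. Both limits are within $3\varepsilon$ of $w$, and truncating values does not increase the error. Let $\varepsilon\to0$ along a sequence. ∎

### D.2 Proof of Part (ii)

*The densities.* For $k\ge1$ put

$$
\tau_k=2^{-k},\qquad L_k=[\tau_k,\ \tau_k+\tau_k^{24}],\qquad R_k=L_k+\tau_k^{22}.
$$

Let $u_I$ be the uniform density on an interval $I$. On $[-1,1]$ define

$$
p_{\rm tr}=\frac14+\frac14\sum_k\tau_k\big(u_{L_k}+u_{R_k}\big),\qquad
p_{\rm te}=\frac14+\frac14\sum_k\tau_k\Big(\frac12u_{L_k}+\frac32u_{R_k}\Big).
$$

Both integrate to one. We have $1/2\le w\le3/2$, and $w=1$ on $[-1,0]$.

*An event on the samples.* Constants may now depend on $\delta$, but not on $n,b,\sigma,\lambda$. For a dyadic interval $I\subset[-1,1]$, let $I^\circ=I\setminus\bigcup_k(L_k\cup R_k)$. Assign $t_A=\log(4/|I|)$ to $A=I$ and $A=I^\circ$, and assign $t_A=k$ to $A=L_k$ and $A=R_k$. Bernstein's inequality and a union bound show that, with probability at least $1-\delta/2$, all these sets satisfy

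$$
|\widehat P(A)-P(A)|+|\widehat Q(A)-Q(A)|\le C\Big(\sqrt{P(A)t_A/n}+t_A/n\Big). \tag{17}
$$

For $k_0$ large enough, the following also holds with probability at least $1-\delta/2$:

$$
\text{for all }k\ge k_0\text{ and }\tau_k^{-2}\le b\le n,\text{ both }L_k\text{ and }R_k\text{ contain at least }b\tau_k/16\text{ centers.} \tag{18}
$$

Indeed, Chernoff's bound gives failure probability at most $\sum_{k\ge k_0}\sum_{b\ge\tau_k^{-2}}2e^{-b\tau_k/64}$.

Assume (17) and (18), and suppose that some tuning has error less than $\varepsilon_0\le1/100$. Write $\beta=\widetilde\beta$ and $f=f_\beta=f_+-f_-$, where $f_\pm$ has coefficients $\beta_\ell^\pm=\max(0,\pm\beta_\ell)$. Thus $f_+=\widehat w_{\rm uLSIF}$ and $\|f_+\|\le2$. Let $S_\pm=\sum_\ell\beta_\ell^\pm$. The linear system in (1) reads

$$
\lambda\beta_\ell=\widehat Q\varphi_\ell-\widehat P(f\varphi_\ell). \tag{19}
$$

*Step 1: the width is small.* Since $p_{\rm tr}\ge1/4$ and $Pf_+\le2$, we have $S_+\le C/\min(\sigma,1)$. For $\sigma\ge\sigma_0$, the Lipschitz constant of $f_+$ is thus bounded in terms of $\sigma_0$. The importance has a jump at $1/2$, so it is at a positive distance from such functions. By decreasing $\varepsilon_0$, we can therefore force $\sigma$ below any prescribed constant.

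It remains to reach a contradiction for all sufficiently small $\sigma$. Put $\Lambda=\log(1/\sigma)$. We write $X\lesssim Y$ if $X\le\sigma^{-o(1)}Y$ as $\sigma\to0$, uniformly in all other quantities.

*Step 2: there are many centers.* The error bound gives $\int_{-1}^0f_+\,dx\ge1/2$, so $S_+\ge1/(C\sigma)$. Also, $f_+\le1/2$ at distance more than $C\sigma\sqrt\Lambda$ from all centers. These neighborhoods of the centers must cover half of $[-1,0]$, since otherwise the error is at least $1/32$. Hence

$$
n\ge b\ge\frac1{C\sigma\sqrt\Lambda}. \tag{20}
$$

*Step 3: the regularization is weak.* Let $F$ be a non-negative combination of kernels of width $\sigma$ with total coefficient $S$. Put $r=\sqrt{2\log(e+S)}$. Separating the centers within distance $r\sigma$ of $x$ from the others gives

$$
\sigma|F'(x)|\le r\,(1+F(x)). \tag{21}
$$

So $1+f_+$ varies by a factor of at most $e^{C\sqrt\Lambda}\lesssim1$ on each dyadic interval $I$ with length in $[\sigma,2\sigma)$. On these intervals, (17) and (20) give $\widehat P(I)+\widehat Q(I)\lesssim P(I)$. It follows that $\widehat Pf_+^2\lesssim1$ and $\widehat Qf_+\lesssim1$.

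Multiplying (19) by $\beta_\ell^-$ and summing gives $\widehat P(ff_-)\ge0$. Multiplying by $\beta_\ell$ and summing gives $\lambda|\beta|^2\le\widehat Qf_+$. Using the Cauchy-Schwarz inequality and $|\beta|^2\ge S_+^2/b$, we conclude that

$$
\widehat Pf_-^2\le\widehat Pf_+^2\lesssim1,\qquad\lambda\lesssim b\sigma^2. \tag{22}
$$

*Step 4: both parts of $f$ vary slowly.* By (17) and (20), every dyadic interval $I$ with length in $[\sigma\Lambda^2,2\sigma\Lambda^2)$ has $\widehat P(I)\ge P(I)/2\ge\sigma/8$. On such an interval, $f_-\ge e^{-2\Lambda^4}\sum_{c_\ell\in I}\beta_\ell^-$. Hence (22) implies $\log(e+S_-)\le C\Lambda^4$. By (21),

$$
\sigma|f_\pm'|\le C\Lambda^2(1+f_\pm). \tag{23}
$$

*Step 5: two of the equations (19) are incompatible.* Choose $k$ with $\tau_{k+1}^{20}<\sigma\le\tau_k^{20}$, and drop the index $k$. Let $G$ be the smallest interval containing $L\cup R$. Put $\xi=\tau^{22}/\sigma$, so that $\tau^2\le\xi\le C\tau^2$. For small $\sigma$, (20) gives $n\ge b\ge\tau^{-19}$. By (17), up to factors $1+O(\tau^2)$,

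$$
\widehat P(L)=\widehat P(R)=\frac\tau4,\qquad\widehat Q(L)=\frac\tau8,\qquad\widehat Q(R)=\frac{3\tau}8 .
$$

By (23), $1+f_\pm$ varies on $G$ by a factor $1+O(\Lambda^2\tau^2)$. Then (22) gives $\sup_Gf_\pm\lesssim\tau^{-1/2}$. In particular, for small $\sigma$,

$$
\sup_Gf_\pm\le\frac1\tau,\qquad\sup_Gf-\inf_Gf=O(\Lambda^2\tau)=o(1),\qquad\sum_{c_\ell\in G}|\beta_\ell|\le\frac4\tau .
$$

By (18), there are centers $c_i\in L$ and $c_j\in R$ with $|\beta_i|,|\beta_j|\le64/(b\tau^2)$. Put $\psi=\varphi_j-\varphi_i$. Equations (19) and (22) give

$$
|\widehat Q\psi-\widehat P(f\psi)|=\lambda|\beta_j-\beta_i|\lesssim\sigma^2\tau^{-2}\le\tau^{38}. \tag{24}
$$

We now evaluate the same quantity directly. Taylor expansion gives

$$
\psi=\tfrac12\xi^2(1+O(\tau^2))\ \text{ on }R,\qquad \psi=-\tfrac12\xi^2(1+O(\tau^2))\ \text{ on }L.
$$

The contribution of $L\cup R$ to $\widehat Q\psi-\widehat P(f\psi)$ is therefore

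$$
\frac{\xi^2}{2}\Big[\frac\tau4+O\Big(\tau\big(\sup_Gf-\inf_Gf\big)\Big)+O\Big(\tau^3\big(1+\sup_G|f|\big)\Big)\Big]=\frac{\xi^2\tau}{8}(1+o(1))\ \ge\ \frac{\tau^5}{9}.
$$

The remaining points within distance $\sigma\Lambda$ of $G$ lie in no other interval $L_{k'}$ or $R_{k'}$. By (17) for the sets $I^\circ$, their mass under $\widehat P$ and $\widehat Q$ is $\lesssim\sigma$. Since $|\psi|\le1$, (22) bounds their contribution in absolute value by $\lesssim\sigma^{1/2}\le\tau^{10}$. Farther away, $|\psi|\le e^{-\Lambda^2/2}$, so that contribution is $\lesssim e^{-\Lambda^2/2}$.

Thus $\widehat Q\psi-\widehat P(f\psi)\ge\tau^5/10$ for small $\sigma$, which contradicts (24). ∎
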